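# Spurious Likelihood Maxima in Phylogenetic Latent Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the population log-likelihood and the Expectation-Maximization (EM) algorithm in the discrete latent tree models of phylogenetics. For Gaussian latent trees, Dagan, Daskalakis and Kandiros proved that the true parameter is the only non-trivial stationary point. We show that this fails for DNA substitution models, even with infinite data and with the topology and rate matrix known exactly. First, there are rate matrices arbitrarily close to the Jukes–Cantor, Kimura and HKY models for which a single latent node suffices to trap EM. Second, on binary trees the number of spurious local maxima can be exponential in the number of leaves. Third, with standard discrete-Gamma site rates, every rate matrix has a spurious local maximum on every sufficiently large binary tree with short, comparable branch lengths. In that setting, EM started with all lengths too long by a bounded factor of at least two never recovers.

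## 1 Introduction

The likelihood of a latent variable model is rarely concave, yet it is usually maximized by local methods such as EM (Dempster et al., 1977). The most favorable test of such a method is the population limit of a correctly specified model, where a failure cannot be blamed on noise or on the model. EM passes this test for balanced mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017) and fails it for mixtures of three (Jin et al., 2016).

Dagan, Daskalakis and Kandiros (2022) carried this program to ferromagnetic Gaussian latent trees. They showed that the truth is the only interior stationary point on every tree, and that EM converges to it from any interior start when there is one latent node. They offered this as support for likelihood packages such as PAML and RAxML. Those packages fit discrete models, in which a reversible Markov chain runs along each edge for an unknown time, the *branch length* (Felsenstein, 1981).

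The discrete landscape has a long history. Fukami and Tateno (1989) claimed that there is at most one stationary point. Steel (1994) refuted this, and Chor et al. (2000) and Dinh and Matsen (2017) found richer examples. These examples use specially constructed data sets. For data simulated from the model, Rogers and Swofford (1999) found multiple maxima on the true tree to be rare. For the two-state symmetric model with short branches, Clancy, Lyu and Roch (2025a,b) proved strong concavity in a box around the truth, and convergence of coordinate ascent from a nearby start. To our knowledge, the following has remained open.

> **Main Question:** *Suppose that the topology and the substitution model are known, and that infinitely many samples are available. Can the log-likelihood of the branch lengths have a local maximum other than the truth? Can EM be trapped away from the truth?*

The answer to both is yes. We begin with a single latent node, where the Gaussian theory is strongest (the formal versions are Theorems 1 and 2).

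**Informal Theorem 1.** *For an open set of DNA rate matrices, the population log-likelihood on a star with $n$ long branches has a local maximum that is worse than the truth by $\Omega(n)$. The closure of this set contains the Jukes–Cantor, F81, Kimura and HKY models with transition bias at least one. For some matrices arbitrarily close to Jukes–Cantor, any fixed range of initial lengths leads EM into the trap, once the true branches are long and numerous enough.*

Phylogenies are usually binary, and binary trees need a different construction (Theorem 3).

**Informal Theorem 2.** *For an open set of DNA rate matrices, there are binary trees with $n$ leaves whose population log-likelihood has $2^{\Omega(n)}$ spurious local maxima. Each traps both EM and exact coordinate ascent.*

In practice, each site is also given a latent rate, commonly drawn from the four-category discrete Gamma distribution of Yang (1994). Then neither the tree nor the rate matrix has to be designed (Theorem 4).

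**Informal Theorem 3.** *Take any reversible rate matrix with positive rates, and discrete Gamma site rates with known shape near one. On every sufficiently large binary tree with short, comparable branch lengths, there is a spurious local maximum at which every branch is more than four times too long. EM started with every branch too long by a bounded factor of at least two never gets within a factor of two of the truth.*

We do not settle the two-state and Jukes–Cantor models with a single site rate. Informal Theorem 1 does show that a positive answer for Jukes–Cantor on all trees could not extend to any neighborhood of that model.

**Proof Ideas.** At the end of a long branch, only one eigenfunction $\phi$ of the rate matrix is visible, and the branch length sets its scale. A Gaussian latent variable can be rescaled freely, but a finite set of values cannot. At a wrong scale, one state can imitate another, and this mistake can be self-consistent, as in Lloyd's (1982) quantization algorithm. This gives Informal Theorem 1.

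For binary trees, we attach a distant leaf to an edge and ask where the likelihood places it. We design the two sides of the edge so that they are informative only when they jointly detect the same rare state. The likelihood then sees a reversible Markov bridge from a state to itself, and such a bridge barely distinguishes a position from its mirror image.

For Informal Theorem 3, rate categories imitate one another. A Peierls argument reduces EM, uniformly over trees, to a one-dimensional iteration. Related effects have been observed empirically: Brown et al. (2010) studied overly long trees in Bayesian analyses, and Ferretti et al. (2024) found a bias caused by discretizing the Gamma distribution. In our setting the discrete distribution is the true one.

## 2 Discrete tree models with one latent node

### 2.1 Definitions and basic properties

Let $\Omega$ be a finite set of states. Throughout, a *rate matrix* $Q$ has positive off-diagonal entries and is reversible with respect to its stationary law $\pi$. For $|\Omega|=4$ this is the general time-reversible (GTR) model. Write $P_t=e^{tQ}$ for $t\in[0,\infty]$, and $q_a=-Q(a,a)$.

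Let $T=(V,E)$ be a tree whose internal nodes have degree at least three. Branch lengths $\ell\in[0,\infty]^E$ define the law
$$p_\ell(\sigma)=\pi_{\sigma_{\rm root}}\prod_{e=(u,v)\in E}P_{\ell_e}(\sigma_u,\sigma_v),\qquad \sigma\in\Omega^V,$$
which does not depend on the choice of root. Only the leaf states $x$ are observed. For true lengths $\ell^*\in(0,\infty)^E$, set
$$L(\ell)=\mathbb E_{\ell^*}\log p_\ell(x),\qquad D(\ell)=L(\ell^*)-L(\ell).$$
Thus $D$ is the KL divergence between the leaf laws. A local maximum $\ell$ of $L$ is *spurious* if $\ell\in(0,\infty)^E$ and $D(\ell)>0$. In particular, none of our maxima relies on a degenerate branch length.

Let $\Pi_f(a,b)=f_af_b\pi_b/\|f\|^2$ be the orthogonal projection onto $f$ in $L^2(\pi)$, and let $\Pi$ be the projection onto constants. If the largest nonzero eigenvalue $-\lambda$ of $Q$ is simple, we call a unit eigenfunction $\phi$ for it the *slow mode*. In that case
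$$P_t(a,b)=\pi_b\big(1+e^{-\lambda t}(\phi_a\phi_b+o(1))\big)\qquad(t\to\infty).\tag{1}$$
We also use the following Taylor expansion. For a fixed positive law $\mu$ on a finite set, and $\mu$-centered functions $f,f'$ of size $O(z)$,
$$\mathrm{KL}\big(\mu(1+f)\,\|\,\mu(1+f')\big)=\tfrac12\,\mathbb E_\mu(f-f')^2+O(z^3).\tag{2}$$

### 2.2 The population EM update

Given current lengths $\ell$, draw $x$ from the true model and then $\hat\sigma$ from $p_\ell(\cdot\mid x)$. For $e=(u,v)$, let $\nu_e$ be the law of $(\hat\sigma_u,\hat\sigma_v)$. The EM update (see Friedman et al., 2002) replaces each $\ell_e$ by any maximizer over $[0,\infty]$ of $G_{\nu_e}$, where
$$G_\nu(t)=\sum_{a,b}\nu(a,b)\log P_t(a,b).$$
It is standard that the update does not decrease $L$, and that $\partial L/\partial\ell_e=G_{\nu_e}'(\ell_e)$. A step of *coordinate ascent* maximizes $L$ globally over one branch length.

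**Lemma 1.** *If $\nu_k\to\nu$ and $t_k$ maximizes $G_{\nu_k}$, then every limit point of $(t_k)$ in $[0,\infty]$ maximizes $G_\nu$. If $\nu(a,b)=\pi_aP_t(a,b)$, the unique maximizer is $t$.*

*Proof.* The function $G_\nu(t)$ is jointly upper semicontinuous. So a limit point $\bar t$ satisfies $G_\nu(\bar t)\ge\lim_k G_{\nu_k}(t)=G_\nu(t)$ for every $t\in(0,\infty)$. This extends to $t\in\{0,\infty\}$ by continuity in $t$. The second claim is Gibbs' inequality. ∎

### 2.3 False scales

In the rest of this section, $T$ is a star with center $o$ and $n$ leaves, and all true lengths equal $t^*$.

**Definition 1.** A positive number $s\ne1$ is a *false scale* for the slow mode $\phi$ if:

- for each state $a$, a unique state $b=g(a)$ minimizes $|\phi_a-s\phi_b|$;
- $\alpha=s$ minimizes $h(\alpha)=\sum_a\pi_a(\phi_a-\alpha\phi_{g(a)})^2$.

**Theorem 1.** *Suppose that $Q$ has a slow mode with a false scale $s$. Choose $\gamma>0$ small enough, then $t^*$ large enough, then $n$ large enough. Let*
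$$B=\{\ell:\ |\ell_e-t^*+\lambda^{-1}\log s|\le\gamma\ \text{ for all }e\}.$$
*Then the EM update maps $B$ into its interior, and $B$ contains a spurious local maximum. Moreover $D\ge cn$ on $B$, where $c>0$ does not depend on $n$.*

Recall that an HKY matrix has $Q(a,b)=\kappa\pi_b$ for changes within $\{A,G\}$ or within $\{C,T\}$, and $Q(a,b)=\pi_b$ for the other changes. The Jukes–Cantor, F81 and Kimura two-parameter models are special cases.

**Theorem 2.**

*(a) The four-state rate matrices that have a slow mode with a false scale form an open set. Its closure contains every HKY matrix with $\kappa\ge1$.*

*(b) Let $\Omega=\{\pm1,\pm M\}$ with $M>1$, let $\pi$ be uniform, and let $\phi_a\propto a$. For $0<\eta\le1/4$, consider the perturbed Jukes–Cantor matrix $Q=\Pi-I+\eta\Pi_\phi$. Then $s=(M+1)/2$ is a false scale. For every $t_0>0$, if $t^*$ and then $n$ are large enough, one EM update maps all of $[t_0,t^*-1]^n$ into $B$.*

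In (b), the error $\lambda^{-1}\log s$ on every branch can be made arbitrarily large. Three states already suffice for Theorem 1. Indeed, $\pi=(1,4,15)/20$ and $\phi\propto(5,10,-3)$ give the false scale $18/13$, and this $\phi$ is the slow mode of $\Pi-I+\eta\Pi_\phi$ for small $\eta$.

Both theorems rest on the next lemma. Write $k_{ab}(t)=\mathrm{KL}(P_{t^*}(a,\cdot)\,\|\,P_t(b,\cdot))$.

**Lemma 2.** *Fix $t^*$, a map $g:\Omega\to\Omega$ and a compact set $\mathcal T\subset(0,\infty)$. Suppose that $b=g(a)$ is the unique minimizer of $k_{ab}(t)$ for all $a\in\Omega$ and $t\in\mathcal T$. Let $H(t)=\sum_a\pi_ak_{a,g(a)}(t)$. Then, as $n\to\infty$, uniformly over $\ell\in\mathcal T^n$ and $e\in E$:*

1. *$\nu_e$ converges to a law $\nu$ for which $G_\nu+H$ is constant;*
2. *$D(\ell)=\sum_eH(\ell_e)+c_n+o(1)$, where $c_n$ is bounded and independent of $\ell$.*

*Proof.* Condition on $\sigma_o=a$ and let $b\ne g(a)$. The variables $\log[P_{\ell_e}(g(a),x_e)/P_{\ell_e}(b,x_e)]$ are independent and uniformly bounded, and their means exceed a positive constant. By Hoeffding's inequality, the posterior probability of $g(a)$ is $1-e^{-\Omega(n)}$, except with probability $e^{-\Omega(n)}$.

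Hence $\nu_e$ converges to the law $\nu$ of $(g(\sigma_o),x_e)$. For this law, $G_\nu=h_0-H$ with $h_0=\mathbb E\log P_{t^*}(\sigma_o,x_e)$.

The posterior probability of $g(a)$ is always at least $e^{-O(n)}$, so its expected logarithm is $o(1)$. Therefore
$$L(\ell)=\mathbb E\log\pi_{g(\sigma_o)}+\sum_e\big(h_0-H(\ell_e)\big)+o(1).$$
Finally, $nh_0-L(\ell^*)$ is the mutual information between $\sigma_o$ and $x$, which lies in $[0,\log|\Omega|]$. ∎

*Proof of Theorem 1.* Put $\rho=e^{-\lambda t^*}$ and parametrize $t$ by $\alpha=e^{-\lambda t}/\rho$. By (1) and (2), as $t^*\to\infty$,
$$k_{ab}(t)=\tfrac12\rho^2\big((\phi_a-\alpha\phi_b)^2+o(1)\big),\tag{3}$$
uniformly for bounded $\alpha$. We have $B=\mathcal T^n$, where $\mathcal T$ corresponds to $\alpha\in[se^{-\lambda\gamma},se^{\lambda\gamma}]$. By Definition 1 and (3), Lemma 2 applies to $\mathcal T$ for small $\gamma$ and large $t^*$.

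The means of $\phi$ under $P_{t^*}(a,\cdot)$ and $P_t(b,\cdot)$ are $\rho\phi_a$ and $\rho\alpha\phi_b$. Pinsker's inequality therefore gives $H(t)\ge c'\rho^2h(\alpha)$ for all $t\in[0,\infty]$, with $c'>0$ depending only on $Q$. So the minimizers of $H$ have bounded $\alpha$, and by (3) they satisfy $\alpha\to s$.

For large $t^*$, all these minimizers thus lie in the interior of $\mathcal T$. Lemmas 1 and 2 now show that EM maps $B$ into its interior.

At a boundary point of $B$, the sum $\sum_eH(\ell_e)$ exceeds $n\min H$ by at least a positive constant independent of $n$. By Lemma 2, the maximum of $L$ on $B$ is attained only in the interior.

It remains to check that $h(s)>0$, since then $\min H>0$ and $D\ge cn$ on $B$. If $h(s)=0$, then $\phi_a=s\phi_{g(a)}$ for all $a$. The largest value of $|\phi_a|$ forces $s\ge1$, and the smallest nonzero value forces $s\le1$. This contradicts $s\ne1$. ∎

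*Proof of Theorem 2.* **(a)** The pair $(\pi,\phi)$ varies continuously with $Q$ while the eigenvalue stays simple. For fixed $g$, the minimizer of $h$ is continuous in $(\pi,\phi)$, and the remaining conditions are strict inequalities. So the set is open.

Let $Q_0$ be an HKY matrix with $\kappa\ge1$. Its largest nonzero eigenvalue is $-1$, possibly with multiplicity. It has an eigenfunction $\phi^0$ for this eigenvalue that is a positive constant on $\{A,G\}$ and a negative constant on $\{C,T\}$.

In each of these two classes, call a state of largest frequency *outer* and the other state *inner*. For small $\eta>0$, choose a centered $\phi=\phi^0+O(\eta)$ with $\phi_{\rm outer}=(1+\eta)\phi_{\rm inner}$ in both classes. Let $g$ send each state to the inner state of its class. Then $h$ is minimized at
$$s=1+\eta\,\frac{\sum_{a\ \rm outer}\pi_a\phi_{g(a)}^2}{\sum_a\pi_a\phi_{g(a)}^2}\ \ge\ 1+\frac\eta2 .$$
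Since $1+\eta<(1+\eta/2)^2\le s(1+\eta/2)$, the value $\phi_{\rm outer}$ is strictly closer to $s\phi_{\rm inner}$ than to $s\phi_{\rm outer}$. The same holds for $\phi_{\rm inner}$, and the values of the other class are far away. Hence $s$ is a false scale.

Let $O=I+O(\eta)$ be a rotation of $L^2(\pi)$ that fixes the constants and takes $\phi^0$ to a multiple of $\phi$. Then $OQ_0O^{-1}+\eta\Pi_\phi$ is a rate matrix within $O(\eta)$ of $Q_0$, and its slow mode is proportional to $\phi$.

**(b)** Here $\lambda=1-\eta$, and Definition 1 holds with $g(a)=\operatorname{sign}(a)$. By the proof of Theorem 1, it suffices to verify the hypothesis of Lemma 2 for $\mathcal T=[t_0,t^*-1]$. We have
$$P_t(b,y)=A+e^{-t}\mathbf 1_{b=y}+\beta by,\qquad A=\frac{1-e^{-t}}4,\qquad \beta=\frac{e^{-\lambda t}-e^{-t}}{2M^2+2}>0.$$
By symmetry, take $a>0$. For $b>0$,
$$k_{a,-b}(t)-k_{ab}(t)=\sum_{y>0}\big(P_{t^*}(a,y)-P_{t^*}(a,-y)\big)\log\frac{P_t(b,y)}{P_t(b,-y)}>0.$$
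So we only need $k_{aM}>k_{a1}$ on $\mathcal T$.

On $\mathcal T$ we have $z=e^{-\lambda t}\ge2\rho$, and therefore
$$(\rho a-zM)^2-(\rho a-z)^2=z(M-1)\big(z(M+1)-2\rho a\big)\ge(M-1)z^2.$$
By (1) and (2), this proves the inequality for all $t\in\mathcal T$ above some $t_1$ that does not depend on $t^*$.

On $[t_0,t_1]$, the difference $k_{aM}-k_{a1}$ converges uniformly to $\frac14\sum_y\log[P_t(1,y)/P_t(M,y)]$ as $t^*\to\infty$. This limit is positive. Indeed, for $b\in\{1,M\}$,
$$\prod_yP_t(b,y)=(A+e^{-t}+\beta b^2)(A-\beta b^2)(A^2-\beta^2M^2),$$
and the right side is strictly decreasing in $b^2$. ∎

## 3 Binary tree models

We now turn to trees whose internal nodes all have degree three.

**Theorem 3.** *There are an integer $n_0$ and a nonempty open set of four-state rate matrices with the following property. For every $Q$ in this set and every $m\ge1$, there are a binary tree with $mn_0$ leaves, true lengths $\ell^*$, and $2^m$ disjoint compact sets $U_\omega\subset(0,\infty)^E$ with nonempty interior such that:*

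- *each $U_\omega$ is invariant under EM and under coordinate ascent;*
- *each $U_\omega$ contains a local maximum of $L$, and all but one of these maxima are spurious.*

The construction uses three rare states, and its likelihood differences are small. The errors in the branch lengths are of constant size.

### 3.1 Placing a distant leaf

Assume that $Q$ has a slow mode $\phi$. Consider a binary tree with positive finite lengths, which we call the *backbone*, and fix one of its edges. Let $\sigma(u)$ be the state at fraction $u\in[0,1]$ along this edge. Define
$$f_u(x)=\mathbb E[\phi_{\sigma(u)}\mid x],\qquad K(u,u')=\mathbb E[f_uf_{u'}].$$
We have $K(u,u)>0$, because $\phi_{\sigma(u)}$ is correlated with $\phi_{x_i}$ for each leaf $i$.

Suppose that a distant leaf is attached at position $1/4$. Up to scaling, the cost of placing it at $u$ instead will be the continuous function
$$\Delta(u)=\min_{\alpha\ge0}\mathbb E(\alpha f_u-f_{1/4})^2=K(\tfrac14,\tfrac14)-\frac{\max\{K(u,\frac14),0\}^2}{K(u,u)}.$$

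**Definition 2.** The edge is *ambiguous* if $\Delta(3/4)<\min\{\Delta(0),\Delta(1/2),\Delta(1)\}$.

**Lemma 3.** *There is a backbone with an edge that is ambiguous for every $Q$ in a nonempty open set of four-state rate matrices, each having a slow mode.*

**Lemma 4.** *Suppose that a backbone has $m$ ambiguous edges. Attach a new leaf at position $1/4$ of each, by a branch of length $t^*$. For large $t^*$, the resulting tree has $2^m$ sets $U_\omega$ as in Theorem 3.*

Lemma 3 is proved in Appendix A.1, and Lemma 4 in Section 3.2.

*Proof of Theorem 3.* Take $m$ copies of the backbone of Lemma 3. If $m\ge2$, subdivide a pendant edge in each copy, and join the $m$ new nodes by a binary tree that has them as its leaves.

As the lengths of the joining edges tend to infinity, the copies become independent. The kernel $K$ of each marked edge then converges to its value in an isolated copy. So all $m$ marked edges are ambiguous for some finite joining lengths, and Lemma 4 applies. ∎

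### 3.2 From ambiguous edges to local maxima

*Proof of Lemma 4.* Put $\rho=e^{-\lambda t^*}$; all asymptotics are as $\rho\to0$. We describe $\ell$ by three groups of coordinates:

- the backbone lengths $b$, counting each subdivided edge as a single edge;
- the fractional positions $u_1,\dots,u_m$ of the new leaves;
- the numbers $\alpha_i=e^{-\lambda t_i}/\rho$, where $t_i$ is the length of the $i$th new branch.

The truth has $b=b^*$, $u_i=1/4$ and $\alpha_i=1$.

**Step 1: localization.** For leaves $i,j$ at distance $d_\ell(i,j)$,
$$\mathbb E_\ell[\phi_{x_i}\phi_{x_j}]=e^{-\lambda d_\ell(i,j)}.\tag{4}$$
The edge lengths of a binary tree are linear functions of its leaf distances. Hence $D(\ell)=0$ only at $\ell^*$.

Fix $C$ and suppose that $D(\ell)\le C\rho^2$. By Pinsker's inequality, the quantities (4) are within $O(\rho)$ of their true values. Pairs of backbone leaves give $b=b^*+O(\rho)$. Pairs consisting of a new leaf and a backbone leaf then give $\alpha_i=O(1)$.

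**Step 2: expansion.** Write $x$ for the backbone leaves and $y$ for the new leaves. Let $f_{i,u}$ and $\Delta_i$ be the functions of Section 3.1 for the $i$th edge, computed at $b^*$. On $\{D\le C\rho^2\}$, Step 1 and (1) give
$$p_\ell(y\mid x)=\Big(\prod_i\pi_{y_i}\Big)\Big(1+\rho\sum_i\alpha_i\phi_{y_i}f_{i,u_i}(x)+o(\rho)\Big).$$
The functions $\phi_{y_i}$ are orthonormal under $\pi^{\otimes m}$. By the chain rule for KL divergence and (2),
$$2D(\ell)=2D_0(b)+\rho^2\sum_i\mathbb E\big(\alpha_if_{i,u_i}-f_{i,1/4}\big)^2+o(\rho^2),\tag{5}$$
where $D_0(b)\ge0$ is the divergence for the backbone alone. The error term is uniform. The same expansion holds whenever $b=b^*$ and $\alpha$ is bounded.

**Step 3: the sets.** Let $I_0=[0,1/2]$ and $I_1=[1/2,1]$. By ambiguity and $\Delta_i(1/4)=0$, the minimum of $\Delta_i$ on either interval is not attained at an endpoint. Choose $\gamma>0$ such that, for all $i$ and $j$,
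$$\Delta_i(u)>\min_{I_j}\Delta_i+2\gamma\quad\text{whenever $u\in I_j$ is within $\gamma$ of an endpoint of $I_j$.}$$
For $\omega\in\{0,1\}^m$, let $d_\omega=\sum_i\min_{I_{\omega_i}}\Delta_i$ and
$$U_\omega=\{\ell\in[0,\infty]^E:\ 2D(\ell)\le(d_\omega+\gamma)\rho^2,\ \ u_i\in I_{\omega_i}\text{ for all }i\}.$$
This set is compact. Taking $b=b^*$ and the minimizing pairs $(u_i,\alpha_i)$ gives a point of $U_\omega$ at which the inequality for $D$ is strict.

By (5), for small $\rho$, every point of $U_\omega$ has each $u_i$ more than $\gamma$ away from the endpoints of $I_{\omega_i}$. Also $\alpha_i>0$, since $\alpha_i=0$ would contribute $\mathbb Ef_{i,1/4}^2\ge\Delta_i(1/2)$ to the sum in (5). So the sets $U_\omega$ are disjoint, lie in $(0,\infty)^E$, and have nonempty interior.

On the boundary of $U_\omega$, the inequality for $D$ is tight. Thus $L$ attains its maximum over $U_\omega$ only in the interior. That maximum is spurious unless $\omega=0$.

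**Step 4: invariance.** Let $\ell\in U_\omega$. Neither algorithm increases $D$. By the margin in Step 3, it suffices to show that one step changes the two parts of each subdivided edge by $o(1)$.

For coordinate ascent, Step 1 gives $b=b^*+O(\rho)$ both before and after the step. Only one length changes, so each part changes by $O(\rho)$.

For EM, note that $\nu_e(a,a')$ would equal $\pi_aP_{\ell_e}(a,a')$ if the data were drawn from $p_\ell$. By Pinsker's inequality, it is within $O(\rho)$ of this law. The lengths of the parts lie in a fixed compact subset of $(0,\infty)$. By Lemma 1 they change by $o(1)$, uniformly on $U_\omega$. ∎

## 4 Tree models with rate variation across sites

### 4.1 The model and the result

Normalize $Q$ so that $\sum_a\pi_aq_a=1$. Fix rates $0<r_1<\dots<r_k$ and probabilities $w_j>0$ with $\sum_jw_jr_j=1$. Each sample now has a latent category $J\sim w$, and the leaf law is $\sum_jw_jp_{r_j\ell}(x)$. We define $L$ and $D$ using this mixture. The rates and weights are known.

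The E-step draws $(\hat J,\hat\sigma)$ from the posterior. The M-step for $e=(u,v)$ maximizes
$$G_e(t)=\mathbb E\log P_{r_{\hat J}t}(\hat\sigma_u,\hat\sigma_v),$$
and again $\partial L/\partial\ell_e=G_e'(\ell_e)$.

For $j<k$, let $m_j=(r_{j+1}-r_j)/\log(r_{j+1}/r_j)$, which lies in $(r_j,r_{j+1})$. Let $m_k=\infty$, and define
$$g_s(i)=\min\{j:\ r_i<sm_j\},\qquad \Phi(s)=\Big(\sum_iw_ir_{g_s(i)}\Big)^{-1}.$$
Informally, a tree that is $s$ times too long assigns sites of category $i$ to category $g_s(i)$. The best scale for this assignment is $\Phi(s)$.

**Theorem 4.** *Let $Q$ be any rate matrix, and suppose that $\Phi(s)>s$ for some $s>1$. Fix $C_0\ge1$ and $S>1/r_1$. There are $\delta_0,A,c>0$ such that the following holds whenever $\delta\le\delta_0$ and $n\delta\ge A$.*

*Let $T$ be any binary tree with $n$ leaves, let $\ell^*\in[\delta,C_0\delta]^E$, and let*
$$B=\{\ell:\ s\ell_e^*\le\ell_e\le S\ell_e^*\ \text{ for all }e\}.$$
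*Then the EM update maps $B$ into its interior, $B$ contains a spurious local maximum, and $D\ge cn\delta$ on $B$.*

The discrete Gamma model with shape one has $w_j=1/4$, and its rates are the means of the four quartile classes of an exponential variable. Thus
$$r\approx(0.137,\ 0.477,\ 1.000,\ 2.386),\qquad (m_1,m_2,m_3)\approx(0.272,\ 0.706,\ 1.594).$$

- For $s=2$, we get $g_s=(1,1,2,3)$ and $\Phi(s)>2.28$.
- For $s=4$, we get $g_s=(1,1,1,2)$ and $\Phi(s)>4.5$.

These conclusions persist for nearby shapes, which gives Informal Theorem 3.

The hypothesis also holds for any two equally likely categories. In that case $r_1r_2<\sqrt{r_1r_2}\le m_1$, and every $s\in(r_2/m_1,1/r_1)$ has $\Phi(s)=1/r_1>s$.

### 4.2 Proof of Theorem 4

Fix $\ell\in B$ and abbreviate $p_j=p_{r_j\ell}$ and $p_i^*=p_{r_i\ell^*}$. Let $(J,\sigma)$ be the true category and states. Constants may depend on $Q,r,w,s,S,C_0$. The notation $o(1)$ refers to the limit $\delta\to0$, $n\delta\to\infty$, uniformly in $T$, $\ell^*$ and $\ell$.

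We show that the posterior finds the states but underestimates the rate. The first lemma is proved in Appendix A.2. Clancy, Lyu, Roch and Sly (2025) proved a related robustness result for two states.

**Lemma 5.** *For every node $v$, we have $\Pr[\hat\sigma_v\ne\sigma_v]=O(\delta^{3/2})$. For every $j$, the variable $R_j=\log[p_j(x)/p_j(\sigma)]\ge0$ satisfies $\mathbb ER_j=O(n\delta^{3/2})$.*

**Lemma 6.** $\Pr[\hat J>g_s(J)]=o(1)$.

*Proof.* Condition on $J=i$. Let $N$ count the edges whose endpoints differ in $\sigma$, and let
$$Y=\sum_{e=(u,v)}\ell_e^*\,q_{\sigma_u}=\Theta(n\delta).$$
Reveal $\sigma$ edge by edge from the root. Given the past, the state changes on $e=(u,v)$ with probability $r_i\ell_e^*q_{\sigma_u}+O(\delta^2)$. Thus $N-r_iY$ is a martingale sum of variance $O(n\delta)$, plus $O(n\delta^2)$. It is therefore $o(n\delta)$ in probability.

As $t\to0$, we have $\log P_t(a,a)=-q_at+O(t^2)$, and $P_t(a,b)=Q(a,b)\,t\,(1+O(t))$ for $a\ne b$. Since $\ell\ge s\ell^*$,
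$$\log\frac{p_{j+1}(\sigma)}{p_j(\sigma)}\le(N-sm_jY)\log\frac{r_{j+1}}{r_j}+O(N\delta+n\delta^2).$$
For $j\ge g_s(i)$ we have $r_i<sm_j$. So the right side is at most $-c'n\delta$ with probability $1-o(1)$, for a constant $c'>0$.

By Lemma 5 and Markov's inequality, replacing $\sigma$ by $x$ changes the left side by $o(n\delta)$ in probability. Hence every category above $g_s(i)$ has vanishing posterior probability. ∎

*Proof of Theorem 4.* For $e=(u,v)$ and $0<t\le1$, differentiating $G_e$ gives
$$G_e'(t)=\frac{\Pr[\hat\sigma_u\ne\hat\sigma_v]}{t}-\beta_e+O(\delta+t),\qquad \beta_e=\mathbb E[r_{\hat J}\,q_{\hat\sigma_u}].$$
By Lemma 5, $\Pr[\hat\sigma_u\ne\hat\sigma_v]=\ell_e^*(1+o(1))$. The state $\sigma_u$ has law $\pi$ and is independent of $J$, so Lemmas 5 and 6 give
$$r_1-o(1)\le\beta_e\le1/\Phi(s)+o(1).$$
Recall that $1/s>1/\Phi(s)$ and $1/S<r_1$. It follows that $G_e'>0$ on $(0,s\ell_e^*]$, and that $G_e'<0$ on $[S\ell_e^*,t_1]$ for a small constant $t_1$.

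For $t\ge t_1$, the diagonal entries of $P_{r_jt}$ are bounded away from one, so $G_e(t)$ is below a negative constant. In contrast, $|G_e(\delta)|=O(\delta\log(1/\delta))$. Thus every maximizer of $G_e$ lies in $(s\ell_e^*,S\ell_e^*)$, which is the claim about EM.

The same signs show that $\nabla L$ points strictly inward on every face of $B$. So $L$ attains its maximum over $B$ only in the interior.

It remains to bound $D$. The true mixture dominates each $w_ip_i^*$, so
$$D(\ell)\ge w_1\,\mathrm{KL}\Big(p_1^*(x)\,\Big\|\,\sum_jw_jp_j(x)\Big)-\log k.$$
Write $\mathbb E_1$ for expectation given $J=1$. By Lemma 5 and $p_1^*(x)\ge p_1^*(\sigma)$, the divergence on the right is at least
$$-\mathbb E_1\max_j\log\frac{p_j(\sigma)}{p_1^*(\sigma)}-O(n\delta^{3/2})\ \ge\ -2\log\sum_j\mathbb E_1\sqrt{\frac{p_j(\sigma)}{p_1^*(\sigma)}}-O(n\delta^{3/2}),$$
where the last step is Jensen's inequality. For $t=r_1\ell_e^*$ and $t'=r_j\ell_e\ge st$,
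$$\sum_b\sqrt{P_t(a,b)P_{t'}(a,b)}=1-\tfrac12q_a\big(\sqrt{t'}-\sqrt t\big)^2+O(\delta^2)\le1-c'\delta.$$
Summing out the nodes from the leaves toward the root, each expected square root is at most $(1-c'\delta)^{|E|}$. Hence $D(\ell)\ge cn\delta$ when $\delta$ is small and $n\delta$ is large. ∎

**Remark (finite samples).** Theorems 1, 3 and 4 each give compact subsets of $(0,\infty)^E$ on which $L$ is maximized only in the interior. The empirical log-likelihood converges uniformly on these sets. So it has a local maximum in each of them, with probability tending to one as the number of samples grows.

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 3

**The rate matrix.** Let $\Omega=\{0,1,2,3\}$ and $(c_1,c_2,c_3)=(4,4,5)$. For small $\varepsilon>0$, let $\pi_a=\varepsilon c_a$ for $a\ne0$, and $\pi_0=1-13\varepsilon$. Define
$$\psi=(0,-1,2,0)-4\varepsilon\mathbf 1,\qquad \phi=(0,10,5,-12),\qquad Q=\Pi-I-\Pi_\psi .$$
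The functions $\mathbf 1,\psi,\phi$ are orthogonal in $L^2(\pi)$. We have $\|\psi\|^2=20\varepsilon-16\varepsilon^2$, while $\psi_a\psi_b\le4\varepsilon+16\varepsilon^2$ for $a\ne b$. So $Q$ is a rate matrix. With $\Gamma=I-\Pi-\Pi_\psi$,
$$P_t=\Pi+e^{-t}\,\Gamma+e^{-2t}\,\Pi_\psi .$$
For $y\ne0$ we have $\Gamma(a,y)=\chi(a,y)c_y+O(\varepsilon)$, where
$$\chi=\frac1{20}\begin{pmatrix}0&0&0&0\\0&4&2&0\\0&2&1&0\\0&0&0&4\end{pmatrix},\qquad \sum_{y\ne0}c_y\,\chi(a,y)\chi(a',y)=\chi(a,a').$$
The eigenvalue $-1$ of $\phi$ is double for now. We define $K$ and $\Delta$ using this $\phi$; its normalization does not affect ambiguity.

**The tree.** Take an edge of length one. To each endpoint attach $\lfloor v/\varepsilon\rfloor$ leaves by branches of length $t=\log(1/\varepsilon)$. We first let $\varepsilon\to0$, and then let $v\to\infty$. For $y\ne0$,
$$P_t(a,y)=\varepsilon c_y\big(1+\chi(a,y)\big)+O(\varepsilon^2).$$

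Let $\Lambda_a=\prod_iP_t(a,x_i)/P_t(0,x_i)$, where the product is over the leaves on the left. Define $\Lambda_a'$ in the same way on the right. Let $\mathbb E_0$ denote expectation when all leaves are independent with law $P_t(0,\cdot)$. Then
$$\mathbb E_0[\Lambda_a\Lambda_{a'}]=\big(1+\varepsilon\chi(a,a')+O(\varepsilon^2)\big)^{\lfloor v/\varepsilon\rfloor}\longrightarrow e^{v\chi(a,a')}.$$
Similarly, $\mathbb E_0\Lambda_a^3=(1+O(\varepsilon))^{\lfloor v/\varepsilon\rfloor}$ stays bounded.

**The limit $\varepsilon\to0$.** Set
$$F_u(a,b)=\sum_{j\ne0}c_j\phi_j\,P_u(j,a)\,P_{1-u}(j,b),$$
$$X_u=\sum_{a,b}F_u(a,b)\Lambda_a\Lambda_b',\qquad Z=\sum_{a,b}\pi_aP_1(a,b)\Lambda_a\Lambda_b'.$$
By reversibility, $f_u=\varepsilon X_u/Z$. Also, $Z$ is the density of the leaf law relative to the reference product law. Hence
$$K(u,u')=\varepsilon^2\,\mathbb E_0[X_uX_{u'}/Z].$$
Since $\Lambda_0=\Lambda_0'=1$, we have $Z\ge1-O(\varepsilon)$ and $|Z-1|\le O(\varepsilon)\sum_{a,b}\Lambda_a\Lambda_b'$. By the third-moment bound, we may replace $Z$ by one in the limit. Writing $\bar F_u=\lim_{\varepsilon\to0}F_u$,
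$$\varepsilon^{-2}K(u,u')\longrightarrow\sum_{a,b,a',b'}\bar F_u(a,b)\,\bar F_{u'}(a',b')\,e^{v(\chi(a,a')+\chi(b,b'))}.$$

**The limit $v\to\infty$.** Divide by $e^{2v/5}$. The only surviving terms have $a=a'\in\{1,3\}$ and $b=b'\in\{1,3\}$.

At $\varepsilon=0$ there are no transitions between $\{1,2\}$ and $\{3\}$, and
$$P_u(1,1)=\frac{4e^{-u}+e^{-2u}}5,\qquad P_u(2,1)=\frac{2e^{-u}-2e^{-2u}}5,\qquad P_u(3,3)=e^{-u}.$$
So $\bar F_u(1,3)=\bar F_u(3,1)=0$. The rescaled kernel therefore converges to the Euclidean inner product $\langle\xi(u),\xi(u')\rangle$, where
$$\xi(u)=\big(\bar F_u(1,1),\ \bar F_u(3,3)\big)=\frac1e\Big(\tfrac85\big(18+3e^{-1}+2e^{-u}+2e^{u-1}\big),\ -60\Big).$$
The second coordinate is a nonzero constant. The first is strictly convex and symmetric about $1/2$. So $\xi(u)$ is parallel to $\xi(1/4)$ exactly when $u\in\{1/4,3/4\}$.

For the limiting kernel, $\Delta(3/4)=0$, while $\Delta(0)$, $\Delta(1/2)$ and $\Delta(1)$ are positive. Ambiguity is an open, scale-invariant condition on finitely many values of $K$. It therefore holds for some finite $v$ and some $\varepsilon>0$, which we now fix.

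**Perturbation.** Resolve the two high-degree nodes into binary trees with short positive internal edges. Replace $Q$ by $Q+\eta\Pi_\phi$ for a small $\eta>0$, which makes $\phi$ the slow mode up to normalization.

The kernel $K$ is continuous in $Q$, $\phi$ and the lengths, since every leaf pattern has positive probability. So the edge remains ambiguous, for this matrix and for all nearby rate matrices. ∎

### A.2 Proof of Lemma 5

Root $T$ at a leaf, and identify $\Omega$ with a cyclic group. A *defect* is a function $\tau:V\to\Omega$ whose support is a nonempty connected set of internal nodes. Let $|\tau|$ be the size of its support, and put
$$W_j(\tau)=p_j(\sigma+\tau)/p_j(\sigma).$$

The ratio $W_j(\tau)$ involves only the $2|\tau|+1$ edges that touch the support, and these edges form a subtree. The true and fitted transition probabilities agree up to constant factors. Summing over the states of this subtree,
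$$\mathbb E\sqrt{W_j(\tau)}\le C^{|\tau|}\sum_\sigma\prod_{e=(u,v)}\sqrt{P_{r_j\ell_e}(\sigma_u,\sigma_v)\,P_{r_j\ell_e}(\sigma_u+\tau_u,\sigma_v+\tau_v)} .$$
Exactly $|\tau|+2$ of these edges have just one endpoint in the support. On each of them, at least one of $\sigma$ and $\sigma+\tau$ changes state, so the corresponding factor is $O(\sqrt\delta)$. After enlarging $C$,
$$\mathbb E\sqrt{W_j(\tau)}\le C^{|\tau|}\,\delta^{(|\tau|+2)/2}.$$
The number of defects of a given size whose support contains $v$ is at most exponential in that size. Hence, for small $\delta$,
$$\sum_{\tau:\ \tau_v\ne0}\mathbb E\sqrt{W_j(\tau)}=O(\delta^{3/2}).\tag{6}$$

Any configuration with the same leaf states as $\sigma$ is obtained, in a unique way, by adding defects with disjoint and nonadjacent supports. Its weight relative to $\sigma$ is the product of their ratios $W_j(\tau)$. Using $\log(1+z)\le\sqrt z$,
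$$R_j\le\sum_\tau\log\big(1+W_j(\tau)\big)\le\sum_\tau\sqrt{W_j(\tau)}.$$
Together with (6), this gives $\mathbb ER_j=O(n\delta^{3/2})$.

Finally, removing a given defect $\tau$ is an injective operation that divides the weight by $W_j(\tau)$. So a sample from $p_j(\cdot\mid x)$ contains $\tau$ with probability at most $\min\{1,W_j(\tau)\}\le\sqrt{W_j(\tau)}$. Summing over the $k$ values of $j$ and over the defects at $v$, and applying (6), gives $\Pr[\hat\sigma_v\ne\sigma_v]=O(\delta^{3/2})$. ∎
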